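# Extension theorems for continuous monotone mappings and pseudocontractive mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a monotone mapping on an arbitrary subset of a real Hilbert space extends to a continuous monotone mapping on the whole space. Two conditions are together necessary and sufficient: the mapping extends monotonically to each single point, and its convex means with vanishing covariance satisfy a continuity condition. No compactness, boundedness or separability is assumed, and the criterion carries over to pseudocontractive mappings. For mappings with bounded graph we also characterize uniformly continuous extendability. We then identify the bounded closed convex sets from which every bounded continuous monotone mapping extends; in finite dimensions they are the points and the strictly convex bodies. Finally, we show that Lipschitz monotone mappings on a ball have monotone extensions of Hölder exponent $1/2$, and that this exponent is optimal in dimension at least two.

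**MSC:** 47H05; 47H09; 47J20; 54C20

**Keywords:** continuous monotone mapping; continuous pseudocontractive mapping; extension; resolvent; Fitzpatrick function; strict convexity

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $E$ is a nonempty subset of $H$, and $C$ is a nonempty closed convex subset with metric projection $P_C$. A mapping $F:E\to H$ is *monotone* when
$$\langle Fx-Fx',x-x'\rangle\ge0,\quad\forall x,x'\in E,$$
and $T:E\to H$ is *pseudocontractive* when $I-T$ is monotone.

Jung [1] minimized a function over the common solutions of a variational inequality for a continuous monotone $F$ and a fixed point problem for a continuous pseudocontractive $T$. His method is
$$x_{n+1}=\alpha_n(u+\gamma fx_n)+\bigl(I-\alpha_n(I+\mu A)\bigr)T_{r_n}F_{r_n}x_n,$$
where $f$ is a contraction, $A$ is strongly positive, and $F_r$, $T_r$ are the resolvents of Zegeye [2]. The domain $C$ in his main results is a closed subspace, and separate corollaries treat $C=H$. The resolvents use only values on $C$. Methods that replace resolvents by evaluations, such as Malitsky's [3], may evaluate $F$ outside $C$, and are usually stated for mappings defined on all of $H$. This raises a basic question: *when is a continuous monotone or pseudocontractive mapping the restriction of a mapping of the same kind on $H$?*

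Nonexpansive mappings always extend, by the Kirszbraun–Valentine theorem [4, 5]. So do inverse-strongly monotone and strictly pseudocontractive mappings, which reduce to nonexpansive ones. The classes in [1] lie beyond this reduction. Minty [6] and Debrunner and Flor [7] obtained maximal monotone extensions, and Bauschke and Wang [8] gave an explicit one, but these may be multivalued and need not be defined everywhere. Ryu *et al.* [9] showed that monotonicity and a prescribed Lipschitz constant cannot always be preserved together. For gradients of convex functions, with the function values also prescribed, Azagra and Mudarra solved the continuous problem for subsets of $\mathbb R^d$ [10] and for compact subsets of $H$ [11]. We know of no earlier criterion for monotone mappings.

Extension can fail even for polynomials. The mapping $T(x_1,x_2)=(x_1-2x_1x_2,\,x_1^2)$ sends $[-1,1]\times[0,1]$ into itself. It is pseudocontractive there, since the Jacobian of $F=I-T$ has symmetric part $\operatorname{diag}(2x_2,1)$. We have $F(\pm1,0)=(0,-1)$ and $F(0,0)=0$. Compare $(0,-\delta)$, $\delta>0$, with $(\pm1,0)$ and add the two monotonicity inequalities. It follows that the second component of any monotone extension at $(0,-\delta)$ is at most $-1$. Hence no continuous monotone extension exists on a neighborhood of the rectangle.

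The obstruction is an average of values of $F$. Given $a_1,\dots,a_N\in E$ and weights $\lambda_i\ge0$ with sum $1$, put
$$\bar x=\sum_i\lambda_ia_i,\qquad \bar y=\sum_i\lambda_iFa_i,\qquad \varepsilon=\sum_i\lambda_i\langle Fa_i-\bar y,a_i-\bar x\rangle .$$
We call $(\bar x,\bar y,\varepsilon)$ a *mean* of $F$ with *covariance* $\varepsilon$. Consider the following conditions.

- **(E1)** If $(\bar x_n,\bar y_n,\varepsilon_n)$ are means of $F$, $\{\bar x_n\}$ converges strongly and $\varepsilon_n\to0$, then $\{\bar y_n\}$ converges strongly.
- **(E2)** For each $x\in H$ there is $y\in H$ with $\langle y-Fa,x-a\rangle\ge0$ for all $a\in E$.

In this paper we prove that a monotone $F:E\to H$ has a continuous monotone extension to $H$ if and only if (E1) and (E2) hold (Theorem 3.1). Condition (E1) alone gives an extension to an open convex set. We also obtain a uniform version for bounded graphs (Theorem 3.2), and we characterize the bounded closed convex sets from which all bounded continuous monotone mappings extend (Theorem 3.3). Theorem 3.4 describes the loss of regularity for Lipschitz mappings.

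The proof averages countably many extensions. This device goes back to Asplund [12]. It is closely related to the dominant properties of resolvent averages [13] and to the minimal stretch loci of Guéritaud and Kassel [14]. The necessity of (E1) rests on the computation behind the transportation formula [15]. The new steps are Propositions 3.1 and 3.2, which produce a countable family that works at every point, even when $H$ is nonseparable and the graph is unbounded.

## 2 Preliminaries and lemmas

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. For $z=(x,y)$ and $z'=(x',y')$ in the Hilbert space $Z=H\times H$, put
$$\sigma z=x+y,\qquad q(z)=\langle x,y\rangle,\qquad [z,z']=\langle x,y'\rangle+\langle x',y\rangle .$$
Then $q(z+z')=q(z)+[z,z']+q(z')$ and $\|\sigma z\|^2=\|z\|^2+2q(z)$.

In this section $G\subset Z$ is *monotone*, that is, $q(g-g')\ge0$ for $g,g'\in G$. After a translation we assume $0\in G$. A mean of $G$ consists of a finite convex combination $\bar z=(\bar x,\bar y)=\sum\lambda_ig_i$ and its covariance
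$$\varepsilon=\sum_i\lambda_iq(g_i)-q(\bar z)=\tfrac12\sum_{i,j}\lambda_i\lambda_jq(g_i-g_j)\ge0 .$$
It satisfies
$$\sum_i\lambda_iq(z-g_i)=\varepsilon+q(z-\bar z),\quad\forall z\in Z.\tag{2.1}$$

Define
$$\eta(z)=\inf_{g\in G}q(z-g),\qquad \varphi(z)=q(z)-\eta(z)=\sup_{g\in G}\{[z,g]-q(g)\}.$$
We say that $z$ is *related to* $G$ if $\eta(z)\ge0$. The function $\varphi$ is the Fitzpatrick function [16]. It is convex, lower semicontinuous and nonnegative, and $\varphi(0)=0$.

Let $e(z)\in[0,\infty]$ be the infimum of $\liminf\varepsilon_n$ over all sequences of means with $\bar z_n\to z$. Then $e=0$ on $G$, and $e=\infty$ outside $\overline{\operatorname{co}}\,G$. The function $\psi=e+q$ is the closed convex hull of the function equal to $q$ on $G$ and to $\infty$ elsewhere. By (2.1),
$$e(z')+q(z-z')\ge0\quad\text{for all }z'\in Z\text{ and all }z\text{ related to }G.\tag{2.2}$$
Taking $z\in G$ here, and using the Fenchel–Moreau theorem, we get
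$$\varphi\le\psi,\qquad \psi(z')=\sup_{k\in Z}\{[k,z']-\varphi(k)\}.\tag{2.3}$$

**Lemma 2.1** *Let $\delta>0$. Suppose that $(v,\Phi v)$ is related to $G$ and $\|\Phi v-y\|\le\omega$ whenever $\|v-x\|\le\delta$. Then every mean of $G$ with $\|\bar x-x\|\le\delta/2$ satisfies*
$$\|\bar y-y\|\le3\omega+2\varepsilon/\delta .$$

*Proof* We may assume $\bar y\ne y$. For $v=x+\delta(\bar y-y)/\|\bar y-y\|$, (2.1) gives
$$0\le\varepsilon+\langle\Phi v-\bar y,v-\bar x\rangle\le\varepsilon+\tfrac32\omega\delta-\tfrac12\delta\|\bar y-y\|.\qquad\square$$

For $J:H\to H$ put $\zeta_J(s)=(Js,s-Js)$. The set $\zeta_J(H)$ is monotone exactly when $J$ is *firmly nonexpansive*, that is,
$$\|Js-Js'\|^2\le\langle Js-Js',s-s'\rangle,\quad\forall s,s'\in H.$$
This property is preserved by convex combinations and pointwise limits. For such $J$ and $\delta>0$ define
$$m_J(s,\delta)=\inf_{\|v\|=\delta}\langle J(s+v)-Js,v\rangle\ge0 .$$
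If $J'$ occurs with weight $\lambda$ in a convex combination $J$ of firmly nonexpansive mappings, then $m_J\ge\lambda m_{J'}$.

**Lemma 2.2** *Let $J:H\to H$ be firmly nonexpansive.*

(i) *If $m_J(s,\delta)>0$ for all $s$ and $\delta$, then $J$ is injective, $J(H)$ is open and convex, and $J^{-1}-I$ is continuous and monotone on $J(H)$. It is uniformly continuous if $\inf_sm_J(s,\delta)>0$ for all $\delta$.*

(ii) *$J$ is surjective if*
$$\inf_{s\in H}\langle Js-h,s\rangle>-\infty,\quad\forall h\in H.\tag{2.4}$$

*Proof* (i) If $\|s'-s\|\ge\delta$ and $v=\delta(s'-s)/\|s'-s\|$, then $\langle Js'-J(s+v),v\rangle\ge0$. Hence $\delta\|Js'-Js\|\ge m_J(s,\delta)$, which gives injectivity and both continuity assertions. A maximal monotone operator on $H$ that is locally bounded at every point of its domain has an open convex domain [17, Theorem 1]. This applies to $J^{-1}$.

(ii) Fix $x$. Since $J+I/n$ is Lipschitz and strongly monotone, there is $s_n$ with $Js_n+s_n/n=x$. Then $\langle Js_n-x,s_n\rangle\le0$, so
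$$\langle h,s_n\rangle\le-\langle Js_n-(x+h),s_n\rangle$$
is bounded above for each $h$. By the uniform boundedness principle, $\{s_n\}$ is bounded. Thus $Js_n\to x$, and $s_n\rightharpoonup s$ along a subsequence. Along it, $\|Js_n-Js\|^2\le\langle Js_n-Js,s_n-s\rangle\to0$, so $Js=x$. □

We next describe the extension of Bauschke and Wang [8] in a convenient form. For $s\in H$, the function
$$z\mapsto e(z)+\tfrac12\|s-\sigma z\|^2=\psi(z)+\tfrac12\|z\|^2-\langle s,\sigma z\rangle+\tfrac12\|s\|^2$$
is proper, lower semicontinuous and strongly convex. Let $c(s)$ be its minimizer and $\rho(s)$ its minimum, and put
$$w(s)=\tfrac12\bigl(s-\sigma c(s)\bigr),\qquad z(s)=c(s)+\bigl(w(s),w(s)\bigr).$$
Then $\rho(s)=e(c(s))+2\|w(s)\|^2$. Since $\sigma z(s)=s$, we can write $z(s)=\zeta_{J_G}(s)$ for a mapping $J_G:H\to H$.

**Lemma 2.3** *The following hold.*

(i) *For all $s\in H$ and $z'\in Z$,*
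$$e(z')+2q(z'-z(s))\ge e(c(s))+q(z'-c(s))+2\|w(s)\|^2.\tag{2.5}$$

(ii) *$q(z(s)-z(s'))\ge\|w(s)-w(s')\|^2$. In particular, $J_G$ is firmly nonexpansive.*

(iii) *If $g\in G$, then $\rho(\sigma g)=0$ and $z(\sigma g)=g$. Hence every $z(s)$ is related to $G$.*

(iv) *If $\rho(s)>0$, then $\eta(z(s))>0$.*

*Proof* Suppress $s$ and put $d=z'-c$. Strong convexity gives
$$e(z')+\tfrac12\|2w-\sigma d\|^2\ge e(c)+2\|w\|^2+\tfrac12\|d\|^2,$$
that is,
$$e(z')\ge e(c)+2\langle w,\sigma d\rangle-q(d).\tag{2.6}$$
Since $q(z'-z)=q(d)-\langle w,\sigma d\rangle+\|w\|^2$, this is (i).

Now take $d=c(s')-c(s)$ and add the inequalities (2.6) at $s$ and at $s'$. The result is $q(d)+\langle w(s')-w(s),\sigma d\rangle\ge0$, which is (ii). Assertion (iii) follows from $e\ge0$, $e(g)=0$ and (ii).

For (iv), take $z'\in G$ in (2.5). By (2.2) we get $\eta(z)\ge\|w\|^2$. If $w=0$, then $z=c$ and (2.5) gives $\eta(z)\ge e(c)=\rho$. □

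**Lemma 2.4** (i) *If $\rho(s_k)\to0$, $\{s_k'-s_k\}$ is bounded and $J_Gs_k'-J_Gs_k\to0$, then $\rho(s_k')\to0$.*

(ii) *Suppose that $\rho(s)=0$, $z(s)=(x,y)$ and $m_{J_G}(s,\delta)=0$. Then there are means of $G$ with $\varepsilon_k\to0$, $\bar x_k\to x$ and $\|\bar y_k-y\|\to\delta$.*

*Proof* (i) We have $w(s_k)\to0$ and $q(z(s_k')-z(s_k))\to0$, so $w(s_k')\to0$ by Lemma 2.3(ii). The vectors $c(s_k)-z(s_k')$ and $c(s_k)-c(s_k')$ are therefore bounded, and their first components tend to $0$. Thus $q$ tends to $0$ along both sequences. Now (2.5) at $s_k'$, with $z'=c(s_k)$, gives $e(c(s_k'))\to0$.

(ii) Choose $s_k'$ with $\|s_k'-s\|=\delta$ and $\langle J_Gs_k'-J_Gs,s_k'-s\rangle\to0$. Then $J_Gs_k'\to x$. By (i), $e(c(s_k'))\to0$ and $c(s_k')=(x,y+s_k'-s)+o(1)$. Approximate $c(s_k')$ by means, using the definition of $e$. □

**Lemma 2.5** *Suppose that every point of $H$ is the first component of a point related to $G$. Then $J_G$ satisfies (2.4). The hypothesis holds whenever $G$ is bounded.*

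*Proof* Given $h$, let $k=(2h,b)$ be related to $G$. By (2.5) with $z'=0$, and then by (2.2),
$$2q(z)\ge e(c)+q(c)+2\|w\|^2\ge[c,k]-q(k)+2\|w\|^2 .$$
With $x=J_Gs$ and $c=(x-w,s-x-w)$, this reads
$$2\langle x-h,s\rangle\ge2\|x\|^2+\langle x,b-2h\rangle+2\|w\|^2-\langle w,b+2h\rangle-q(k).$$
The right side is bounded below independently of $x$ and $w$.

If $G$ is bounded, let $R=\sup\{\|x-y\|:(x,y)\in G\}$. Since $c(s)\in\overline{\operatorname{co}}\,G$,
$$\|2J_Gs-s\|\le R,\quad\forall s\in H.\tag{2.7}$$
This implies (2.4), so $J_G$ is surjective, and the points $z(s)$ verify the hypothesis. □

Our counterexamples use the monotonicity that underlies Lagrangian saddle operators.

**Lemma 2.6** *Let $\mu$ be a continuous affine function with gradient $h$, and suppose $\mu\ge0$ on $C$. Let $\theta:H\to\mathbb R$ be convex, with $\theta'(x)\in\partial\theta(x)$. Then $Fx=\mu(x)\theta'(x)-\theta(x)h$ is monotone on $C$.*

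*Proof* With $D(x',x)=\theta(x')-\theta(x)-\langle\theta'(x),x'-x\rangle\ge0$, we have
$$\langle Fx-Fx',x-x'\rangle=\mu(x)D(x',x)+\mu(x')D(x,x').\qquad\square$$

## 3 Main results

Unless other data are specified, we use the following conventions:

- $H$ is an arbitrary real Hilbert space and $E\subset H$ is nonempty;
- $F:E\to H$ is monotone, with graph $G$;
- in the constructions, $G$ is translated so that $0\in G$;
- $\eta,\varphi,e,\psi,\rho$ and $z(\cdot)$ refer to $G$.

By approximation with means and interlacing of sequences, (E1) implies
$$x_n\to x,\ \ x_n'\to x,\ \ e(x_n,y_n)\to0,\ \ e(x_n',y_n')\to0\quad\Longrightarrow\quad y_n-y_n'\to0.\tag{3.1}$$

We first construct mappings with positive $m$ whose violation of monotonicity against $G$ is bounded on a given ball. They need not extend $G$.

**Proposition 3.1** *Assume (E1). There are firmly nonexpansive mappings $K_n:H\to H$, $n\ge1$, with the following property. For each $s\in H$ and $\delta>0$ there is $n$ such that*
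$$m_{K_n}(s,\delta)>0\quad\text{and}\quad\sup_{\|s'-s\|\le\delta}\varphi(\zeta_{K_n}(s'))<\infty .$$

*Proof* Define two proper lower semicontinuous convex functions on $Z$ by
$$f(p)=\sup_{s\in H}\{[z(s),p]-q(z(s))\},\qquad \gamma(r)=\sup\{[k,r]:\varphi(k)\le1\}.$$
By Lemma 2.3, $f\ge\varphi$ and $f(z(s))=q(z(s))$. Since $\varphi$ is convex and $\varphi(0)=0$, we have $\gamma\ge0$ and
$$[k,r]\le\max\{1,\varphi(k)\}\,\gamma(r)\quad\text{if }\varphi(k)<\infty.\tag{3.2}$$
Together with (2.3), this gives
$$\varphi(r)\le\psi(r)\le\gamma(r)\quad\text{if }\gamma(r)\le1.\tag{3.3}$$
The proof has five steps.

*Step 1. An auxiliary family.* Let $(p_n(s),r_n(s))$ minimize the strongly convex function
$$f(p)+\frac1{2n}\|p\|^2+n\gamma(r)+\frac12\|p+r\|^2-\langle s,\sigma(p+r)\rangle\tag{3.4}$$
on $Z\times Z$. Suppressing $s$, put
$$w_n=\tfrac12\bigl(s-\sigma(p_n+r_n)\bigr),\qquad a_n=p_n+r_n+(w_n,w_n),\qquad b_n=a_n+(w_n,w_n).$$
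The optimality conditions say that the functional $[b_n,\cdot]$ is a subgradient both of $f+\frac1{2n}\|\cdot\|^2$ at $p_n$ and of $n\gamma$ at $r_n$. Since $\gamma$ is the support function, for the pairing $[\cdot,\cdot]$, of the closed convex set $\{\varphi\le1\}$,
$$\varphi(b_n/n)\le1.\tag{3.5}$$

Let $\Delta$ denote the difference of values at two points of $H$. Monotonicity of subdifferentials gives $[\Delta b_n,\Delta p_n+\Delta r_n]\ge\|\Delta p_n\|^2/n$. The left side equals $2q(\Delta a_n)-2\|\Delta w_n\|^2$, so
$$q(\Delta a_n)\ge\|\Delta w_n\|^2+\frac1{2n}\|\Delta p_n\|^2.\tag{3.6}$$
As $\sigma a_n(s)=s$, it follows that $a_n=\zeta_{L_n}$ for a firmly nonexpansive $L_n$.

*Step 2. We show that $e(r_n(s))\to0$ uniformly for $s$ in bounded sets.* Let $B\ge1$, $\|s\|\le B$, $n\ge2B^2$ and $z=z(s)$. Since $q(z)\ge0$, we have $\|z\|\le B$ and $\varphi(z)\le q(z)\le B^2$. Up to a constant, (3.4) equals
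$$Q_n(p,r)=\{f(p)-[z,p]+q(z)\}+\{n\gamma(r)-[z,r]\}+\frac1{2n}\|p\|^2+\frac12\|p+r-z\|^2 .$$
The first brace is nonnegative. By (3.2), the second is at least $n\gamma(r)/2$. Comparison with $Q_n(z,0)\le B^2/(2n)$ yields
$$\|p_n\|\le B,\quad f(p_n)\le2B^2,\quad\gamma(r_n)\le\frac{B^2}{n^2},\quad[z,r_n]\ge-\frac{B^2}{2n},\quad\|p_n+r_n-z\|\le\frac B{\sqrt n}.\tag{3.7}$$
In particular $\|r_n\|\le3B$, and $[p_n,r_n]\le2B^2\gamma(r_n)$ by (3.2). Hence
$$2q(r_n)=[p_n+r_n-z,r_n]+[z,r_n]-[p_n,r_n]\ge-\frac{3B^2}{\sqrt n}-\frac{B^2}{2n}-\frac{2B^4}{n^2}.$$
By (3.3), $0\le e(r_n)\le\gamma(r_n)-q(r_n)$, and the claim follows.

*Step 3. We show that, for fixed $s$, a subsequence of $\{r_n(s)\}$ converges strongly.* Pass to a subsequence with $(p_n,r_n)\rightharpoonup(p,r)$. The bounds of Step 2 and weak lower semicontinuity give
$$p+r=z,\qquad\gamma(r)=0,\qquad[z,r]\ge0,\qquad f(p)-[z,p]+q(z)\le0 .$$
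Thus $Q_n(p,r)\le\|p\|^2/(2n)$, and minimality gives $\|p_n\|\le\|p\|$ for large $n$. Therefore $p_n\to p$ and $r_n\to r$ along the subsequence.

*Step 4. We show that, for fixed $s$ and $\delta$, $m_{L_n}(s,\delta)>0$ for infinitely many $n$.* Otherwise, for large $n$ there is $v_n$ with $\|v_n\|=\delta$ such that the differences between $s+v_n$ and $s$ satisfy
$$q(\Delta a_n)+\|\Delta L_n\|^2=\langle\Delta L_n,v_n\rangle\le n^{-2}.$$
By (3.6), $\Delta L_n$, $\Delta w_n$ and $\Delta p_n$ tend to $0$. Consequently
$$r_n(s+v_n)-r_n(s)=(0,v_n)+o(1).$$
Along the subsequence of Step 3, the first components of $r_n(s+v_n)$ and $r_n(s)$ have the same limit. By Step 2, $e$ tends to $0$ along both sequences. So (3.1) gives $v_n\to0$ along this subsequence, a contradiction.

*Step 5. Conclusion.* Define the firmly nonexpansive mappings
$$K_ns=\Bigl(1-\frac1{2n}\Bigr)\frac{J_G(2s)}2+\frac1{2n}L_ns .$$
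Given $s$ and $\delta$, let $B=1+\|s\|+\delta$ and choose $n\ge2B^2$ with $m_{L_n}(s,\delta)>0$. Then $m_{K_n}(s,\delta)>0$. Moreover,
$$\zeta_{K_n}(s')=\Bigl(\frac12-\frac1{4n}\Bigr)z(2s')+\frac1{4n}p_n(s')+\frac1{4n}r_n(s')+\frac14\cdot\frac{b_n(s')}n .$$
The four coefficients have sum at most $1$. For $\|s'\|\le B$, the function $\varphi$ is at most $2B^2$ at each of the four points. This follows from $\varphi(z(2s'))\le q(z(2s'))$, (3.7), (3.3) and (3.5). By convexity and $\varphi(0)=0$, we get $\varphi(\zeta_{K_n}(s'))\le2B^2$. □

The next proposition turns such a mapping into an exact extension.

**Proposition 3.2** *Let $K:H\to H$ be firmly nonexpansive, let $\tau>0$, and put*
$$G'=G\cup\{z\in\zeta_K(H):\eta(z)\ge\tau\}.$$
*Then $G'$ is monotone. Moreover, $m_{J_{G'}}(s,2\delta)>0$ provided that*
$$\eta(\zeta_K(s))\ge\tau,\qquad m_K(s,\delta)>0,\qquad\inf_{\|v\|=\delta}\eta(\zeta_K(s+v))>-\infty .$$

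*Proof* Monotonicity is immediate. Let $z=(x,y)=\zeta_K(s)\in G'$, and suppose that $m_{J_{G'}}(s,2\delta)=0$. Lemmas 2.3(iii) and 2.4(ii), applied to $G'$, give means of $G'$ with $\varepsilon_k\to0$ and
$$\bar z_k-z=(0,2v_k)+o(1),\qquad\|v_k\|=\delta .$$
Let $\beta_k$ be the total weight that the $k$th mean gives to $G$. By (2.1),
$$\tau\beta_k\le\varepsilon_k+q(z-\bar z_k)\to0 .$$

The point $z_k=\zeta_K(s+v_k)$ satisfies $q(z_k-g)\ge0$ for $g\in G'\setminus G$. Also $\eta(z_k)\ge-M$ for some $M\ge0$ independent of $k$. So (2.1) gives
$$q(z_k-\bar z_k)\ge-M\beta_k-\varepsilon_k\to0 .$$
On the other hand, with $\xi_k=K(s+v_k)-Ks$, we have $z_k-\bar z_k=(\xi_k,-v_k-\xi_k)+o(1)$. Hence
$$q(z_k-\bar z_k)\le-\langle\xi_k,v_k\rangle+o(1)\le-m_K(s,\delta)+o(1),$$
a contradiction. □

We can now prove the extension theorem.

**Theorem 3.1** *For a monotone mapping $F:E\to H$, the following are equivalent:*

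(a) *$F$ has a continuous monotone extension to $H$;*

(b) *for each $x\in H$ there are a neighborhood $V$ of $x$ and a mapping $\Phi:V\to H$, continuous at $x$, such that $\langle\Phi v-Fa,v-a\rangle\ge0$ for all $v\in V$ and $a\in E$;*

(c) *$F$ satisfies (E1) and (E2).*

*Under (E1) alone, $F$ has a continuous monotone extension to an open convex set containing $E$.*

*Proof* Clearly (a) implies (b), and (b) implies (E2). Under (b), Lemma 2.1 shows that $\bar y_n\to\Phi x$ whenever $\bar x_n\to x$ and $\varepsilon_n\to0$. So (b) implies (c).

Assume (E1), and take $K_n$ from Proposition 3.1. For $n,j\ge1$ put
$$K_{n,j}=\Bigl(1-\frac1j\Bigr)J_G+\frac1jK_n,\qquad G_{n,j}=G\cup\{z\in\zeta_{K_{n,j}}(H):\eta(z)\ge1/j\},$$
and define
$$J=\frac12J_G+\sum_{n,j\ge1}2^{-n-j-1}J_{G_{n,j}}.\tag{3.8}$$
All the mappings averaged here are firmly nonexpansive and fix $0$. So the series converges and $J$ is firmly nonexpansive. By Lemma 2.3(iii), $J(a+Fa)=a$ for $a\in E$.

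We claim that $m_J(s,2\delta)>0$ for all $s$ and $\delta$. If $\rho(s)=0$, then $e(z(s))=0$, and Lemma 2.4(ii) and (3.1) show that $m_{J_G}(s,2\delta)>0$.

Suppose that $\rho(s)>0$, so that $\eta(z(s))>0$ by Lemma 2.3(iv). Choose $n$ for $s$ and $\delta$ by Proposition 3.1. Since $\varphi$ is convex and $q$ is continuous,
$$\liminf_{j\to\infty}\eta(\zeta_{K_{n,j}}(s))\ge q(z(s))-\varphi(z(s))>0 .$$
Fix $j$ with $\eta(\zeta_{K_{n,j}}(s))\ge1/j$. We have $m_{K_{n,j}}(s,\delta)\ge m_{K_n}(s,\delta)/j>0$. At the points $\zeta_{K_{n,j}}(s+v)$ with $\|v\|=\delta$, the function $q$ is bounded, and $\varphi$ is bounded above by convexity. Thus $\eta$ is bounded below there. Proposition 3.2 gives $m_{J_{G_{n,j}}}(s,2\delta)>0$, which proves the claim.

By Lemma 2.2(i), $J^{-1}-I$ is a continuous monotone extension of $F$ to the open convex set $J(H)$. If (E2) also holds, then $J_G$ satisfies (2.4) by Lemma 2.5. So does $J$, because
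$$\langle Js-h,s\rangle\ge\tfrac12\langle J_Gs-2h,s\rangle .\tag{3.9}$$
Hence $J(H)=H$, and (c) implies (a). □

**Corollary 3.1** *A monotone mapping on a closed convex set $C$ has a continuous monotone extension to a neighborhood of $C$ if and only if it satisfies (E1).*

*Proof* Sufficiency is part of Theorem 3.1. Necessity follows from Lemma 2.1, since the limit of $\{\bar x_n\}$ in (E1) belongs to $C$. □

**Example 3.1** Condition (E2) is not redundant, even on the closed unit ball. Let $\{e_n\}_{n\ge0}$ be orthonormal, let $u_n=(e_0+e_n)/\sqrt2$, and put
$$Fx=\sum_{n\ge1}n\bigl(\langle x,u_n\rangle-\tfrac9{10}\bigr)_+u_n .$$
The sum is locally finite on the half-space $\langle x,e_0\rangle<9\sqrt2/10$, so $F$ is continuous and monotone there. Its restriction to the ball therefore satisfies (E1). However, $Fu_n=nu_n/10$, and $\langle y-Fu_n,2e_0-u_n\rangle\to-\infty$ for every $y$.

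For compact sets in finite dimensions, the criterion reduces to subsets of bounded size.

**Corollary 3.2** *Let $E\subset\mathbb R^d$ be compact, and let $F:E\to\mathbb R^d$ be continuous and monotone. Then $F$ has a continuous monotone extension to $\mathbb R^d$ if and only if its restriction to every subset of at most $d+1$ points has one.*

*Proof* Suppose that $F$ has no such extension. By Lemma 2.5 and Theorem 3.1, (E1) fails. Weak limits of the corresponding weights give probability measures $\lambda,\nu$ on $G$ with zero covariance whose barycenters differ by $(0,v)$, $v\ne0$.

By the integral form of (2.1), the nonnegative continuous function $q(g-g')$ has integral zero against $\lambda\otimes\lambda$, $\lambda\otimes\nu$ and $\nu\otimes\nu$. Thus it vanishes on $S\times S$, where $S$ is the union of the supports. By polarization, the nondegenerate form $[\cdot,\cdot]$ on $\mathbb R^{2d}$ vanishes on $\operatorname{span}(S-S)$. This subspace therefore has dimension at most $d$.

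It follows that $(0,v)=\sum\alpha_ig_i$ with $\sum\alpha_i=0$ and at most $d+1$ points $g_i\in S$. Normalizing the positive and negative parts gives two means of these points with zero covariance, equal $\bar x$ and different $\bar y$. The corresponding restriction violates (E1). The converse is trivial. □

We turn to uniform continuity.

**Theorem 3.2** *Let $F:E\to H$ be monotone, with $E$ and $F(E)$ bounded. Then $F$ has a uniformly continuous monotone extension to $H$ if and only if any two sequences of means of $F$ satisfy*
$$\bar x_k-\bar x_k'\to0,\quad\varepsilon_k\to0,\quad\varepsilon_k'\to0\quad\Longrightarrow\quad\bar y_k-\bar y_k'\to0.\tag{3.10}$$

*Proof* If $\widetilde F$ is such an extension, Lemma 2.1 gives $\bar y_k-\widetilde F\bar x_k\to0$ whenever $\varepsilon_k\to0$. This yields (3.10).

Conversely, assume (3.10), and put
$$N_n=\Bigl(1-\frac1n\Bigr)J_G+\frac1{2n}I,\qquad U_n=\{s:\eta(\zeta_{N_n}(s))\ge0\},\qquad G_n=G\cup\zeta_{N_n}(U_n).$$
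Each $G_n$ is monotone, and $J_{G_n}=N_n$ on $U_n$. Passing from $z(s)$ to $\zeta_{N_n}(s)$ preserves $x+y$ and multiplies $x-y$ by $1-1/n$. From $4q(x,y)=\|x+y\|^2-\|x-y\|^2$ and (2.7), we obtain
$$\eta(\zeta_{N_n}(s))\ge\eta(z(s))-R^2/n.\tag{3.11}$$
Let $J=\frac12J_G+\sum_{n\ge1}2^{-n-1}J_{G_n}$. It is surjective by Lemma 2.5 and the estimate (3.9). By Lemma 2.2, it suffices to show that $\inf_sm_J(s,\delta)>0$ for each $\delta$.

Suppose instead that $\|s_k-s_k'\|=\delta$ and $\langle Js_k-Js_k',s_k-s_k'\rangle\to0$. Then $J_Gs_k-J_Gs_k'\to0$. For fixed $n$, the mapping $N_n$ is strongly monotone, so $s_k$ and $s_k'$ cannot both lie in $U_n$ for large $k$. By (3.11), after exchanging $s_k$ and $s_k'$ where necessary, $\eta(z(s_k))\to0$.

Choose $g_k\in G$ with $q(g_k-z(s_k))\to0$. By (2.5) and (2.2),
$$w(s_k)\to0,\qquad e(c(s_k))+q(g_k-c(s_k))\to0 .$$
Since $g_k-c(s_k)$ is bounded and $w(s_k)\to0$, we also have $q(g_k-c(s_k))\to0$. Thus $\rho(s_k)\to0$, and $\rho(s_k')\to0$ by Lemma 2.4(i). Approximating $c(s_k)$ and $c(s_k')$ by means and applying (3.10), we obtain $s_k-s_k'\to0$, a contradiction. □

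Next we identify the bounded domains on which extension is automatic. Boundaries are taken in $H$.

**Theorem 3.3** *For a nonempty bounded closed convex set $C\subset H$, the following are equivalent:*

(a) *every bounded continuous monotone $F:C\to H$ has a continuous monotone extension to $H$;*

(b) *every Lipschitz monotone $F:C\to H$ has a continuous monotone extension to a neighborhood of $C$;*

(c) *no closed supporting hyperplane of $C$ contains two points of $C$, and every sequence in $C$ that converges weakly to a boundary point converges strongly.*

*In particular, these properties hold for closed balls. In finite dimensions they hold exactly for points and strictly convex bodies.*

*Proof* Clearly (a) implies (b).

*(c) implies (a).* Condition (E2) holds by Lemma 2.5. To verify (E1), take means with $\bar x_n\to x\in C$ and $\varepsilon_n\to0$. We show that $\bar y_n\to Fx$. If $x$ is an interior point, this follows from Lemma 2.1.

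Suppose that $x$ is a support point, so that $\mu(a)=\langle a-x,h\rangle\ge0$ on $C$ for some $h\ne0$. If $a_k\in C$ and $\mu(a_k)\to0$, then (c) gives first $a_k\rightharpoonup x$ and then $a_k\to x$. Hence, for each $r>0$, $\mu$ has a positive lower bound on $\{a\in C:\|a-x\|\ge r\}$. Since $\mu(\bar x_n)\to0$, the weight of this set tends to $0$. Boundedness and continuity of $F$ give $\bar y_n\to Fx$.

In the remaining case, $x$ is a boundary point but not a support point, so $C$ has empty interior. By (c) and weak compactness, $C$ is compact. Hence $\{\bar y_n\}$ is relatively compact. By (2.1), each cluster point $y$ satisfies $\langle y-Fa,x-a\rangle\ge0$ for $a\in C$. Taking $a=x+t(a'-x)$ and letting $t\downarrow0$ gives $\langle y-Fx,x-a'\rangle\ge0$ for all $a'\in C$. Since $x$ is not a support point, $y=Fx$.

*(b) implies (c).* Suppose that a nonconstant continuous affine function $\mu$, nonnegative on $C$, vanishes at distinct $a,a'\in C$. Lemma 2.6 with $\theta(x)=\|x\|^2$ gives a Lipschitz monotone $F$ with $Fx=-\|x\|^2h$ on $[a,a']$. The equally weighted mean at $a,a'$ has $\varepsilon=0$ and $\bar y\ne F\bar x$. This violates (E1), so (b) fails by Corollary 3.1.

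Now suppose that the second condition in (c) fails. After a translation, $0$ is a boundary point, and there are $a_k\in C$ with $a_k\rightharpoonup0$ and $\|a_k\|\ge\delta>0$. Pass to a subsequence with $|\langle a_j,a_k\rangle|\le2^{-j-k}\delta^2$ for distinct $j,k\ge1$. The Gram matrix is then bounded on $\ell^2$, so for some $M$,
$$\Bigl\|\sum_kt_ka_k\Bigr\|^2\le M\sum_kt_k^2,\qquad\sum_k\langle x,a_k\rangle^2\le M\|x\|^2.\tag{3.12}$$

Choose $p_n\notin C$ with $p_n\to0$, and set
$$h_n=\frac{P_Cp_n-p_n}{\|P_Cp_n-p_n\|},\qquad\mu_n(x)=\langle x-P_Cp_n,h_n\rangle .$$
Then $0\le\mu_n\le\operatorname{diam}C$ on $C$, and $\mu_n(0)\to0$. Partition the positive integers into sets $I_n$ with $|I_n|=n$. With $\chi(t)=(t-\delta^2/2)_+^2$, define
$$Fx=\sum_n\sum_{k\in I_n}\bigl\{\mu_n(x)\chi'(\langle x,a_k\rangle)a_k-\chi(\langle x,a_k\rangle)h_n\bigr\}.$$
The sum is locally finite, $F0=0$, and $F$ is monotone on $C$ by Lemma 2.6. It is Lipschitz on $C$ by (3.12), the Cauchy–Schwarz inequality and the bounds
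$$|\chi'(t)|\le2|t|,\qquad|\chi'(t)-\chi'(t')|\le2|t-t'|,\qquad|\chi(t)-\chi(t')|\le(|t|+|t'|)|t-t'| .$$

For $k\in I_n$ we have
$$Fa_k=\mu_n(a_k)\chi'(\|a_k\|^2)a_k-\chi(\|a_k\|^2)h_n,\qquad\chi(\|a_k\|^2)\ge\delta^4/4 .$$
Take the equally weighted mean at the points $a_k$, $k\in I_n$. By (3.12), $\bar x_n\to0$. So the nonnegative numbers $\mu_n(a_k)$ have average $\mu_n(\bar x_n)\to0$, and therefore $\liminf\|\bar y_n\|\ge\delta^4/4$. Since $\langle h_n,a_k\rangle=\mu_n(a_k)-\mu_n(0)$, the average of $\langle Fa_k,a_k\rangle$ tends to $0$. Hence $\varepsilon_n\to0$. Interlacing these means with the mean $(0,0,0)$ violates (E1), so (b) fails. □

For the pseudocontractive mappings of [1], the fixed point set can be preserved as well.

**Corollary 3.3** *A pseudocontractive mapping $T:C\to H$ has a continuous pseudocontractive extension to $H$ if and only if $I-T$ satisfies (E1) and (E2). This is the case if $T:C\to C$ is continuous and $C$ is a bounded set satisfying Theorem 3.3(c). If an extension exists and $T$ has a fixed point, then the extension can be chosen with the same fixed point set as $T$.*

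*Proof* Only the last assertion needs proof. Let $\widetilde F$ be a continuous monotone extension of $I-T$, and put $\widetilde T=P_C-\widetilde F$. This is a continuous extension of $T$, and $I-\widetilde T=\widetilde F+(I-P_C)$ is monotone. If $\widetilde Tx=x$ and $Tp=p$, then
$$0=\langle\widetilde Fx-\widetilde Fp,x-p\rangle+\langle x-P_Cx,x-p\rangle\ge\|x-P_Cx\|^2 .$$
Hence $x\in C$ and $Tx=x$. □

Finally, we show that Lipschitz continuity is lost in general.

**Theorem 3.4** *Let $\dim H\ge2$.*

(i) *If $C\ne H$ is closed and convex with nonempty interior, then some Lipschitz monotone $F:C\to H$ has no Lipschitz monotone extension to a neighborhood of $C$.*

(ii) *Every $L$-Lipschitz monotone mapping on the closed unit ball has a monotone extension $\widetilde F$ with*
$$\|\widetilde Fx-\widetilde Fx'\|\le4L\|x-x'\|^{1/2},\quad\forall x,x'\in H.$$
*In general, no monotone extension to $H$ is locally Hölder continuous with an exponent greater than $1/2$.*

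*Proof* (i) Intersect $C$ with a plane through an interior point and an exterior point. The boundary of this planar convex set has a point of differentiability, which we translate to $0$. Thus $C$ contains points $a_\pm=\pm ru+o(r)$ as $r\downarrow0$, for a unit vector $u$. Choose a unit vector $h$ with $\langle x,h\rangle\ge0$ on $C$; then $\langle u,h\rangle=0$. The mapping
$$Fx=\langle x,h\rangle\frac x{\|x\|}-\|x\|h,\qquad F0=0,\tag{3.13}$$
is Lipschitz, and it is monotone on $C$ by Lemma 2.6. Since $Fa_\pm=-rh+o(r)$, the equally weighted mean at $a_\pm$ satisfies
$$\bar x=o(r),\qquad\|\bar y\|=r+o(r),\qquad\varepsilon=o(r^2).$$
If an $L'$-Lipschitz monotone extension existed, Lemma 2.1 with $x=y=0$ and $\delta=r/(4L')$ would give $\|\bar y\|\le3r/4+o(r)$, a contradiction.

(ii) Let $P$ be the projection onto the ball. Put $\Theta x=\sqrt{\|x\|-1}\,x/\|x\|$ outside the ball and $\Theta x=0$ inside, and let $\widetilde F=F\circ P+L\Theta$. For unit vectors $u,u'$, write $d_\pm=\|u\pm u'\|$. For all scalars,
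$$4\langle\alpha u-\alpha'u',\beta u-\beta'u'\rangle=(\alpha+\alpha')(\beta+\beta')d_-^2+(\alpha-\alpha')(\beta-\beta')d_+^2.\tag{3.14}$$

By subdividing segments at the unit sphere, it suffices to check monotonicity for $x=ru$ and $x'=r'u'$ with $r,r'\ge1$. Since $2(x-x')=(r+r')(u-u')+(r-r')(u+u')$,
$$\langle Fu-Fu',x-x'\rangle\ge-\tfrac L2|r-r'|d_-d_+ .$$
By (3.14) and the arithmetic–geometric mean inequality,
$$\langle\Theta x-\Theta x',x-x'\rangle\ge\tfrac12\sqrt{r+r'}\,|r-r'|d_-d_+ .$$
Thus $\widetilde F$ is monotone.

For arbitrary $x,x'$, write $x-Px=\alpha^2u$ and $x'-Px'=\alpha'^2u'$ with $\alpha,\alpha'\ge0$. Put $t=\|\alpha^2u-\alpha'^2u'\|\le\|x-x'\|$. By (3.14), both $(\alpha^2+\alpha'^2)d_-$ and $|\alpha^2-\alpha'^2|d_+$ are at most $2t$. Using (3.14) again and $d_\pm\le2$, we get $\|\Theta x-\Theta x'\|^2\le3t$. Also $\|Px-Px'\|^2\le2\|x-x'\|$. The stated estimate follows because $\sqrt2+\sqrt3<4$.

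For optimality, consider (3.13) on the closed ball with center $h$ and radius $1$. Take a unit vector $u\perp h$, let $0<r\le1$, and put
$$a_\pm=\tfrac12r^2h\pm\sqrt{r^2-r^4/4}\;u .$$
These points lie in the ball and have norm $r$. Their equally weighted mean has $\bar x=r^2h/2$, $\bar y=(r^3/4-r)h$ and $\varepsilon\le r^3/2$. For any monotone extension $\widetilde F$, (2.1) gives
$$0\le\varepsilon-\tfrac32r^2\langle\widetilde F(-r^2h)-\bar y,h\rangle .$$
Hence $\|\widetilde F(-r^2h)-\widetilde F0\|\ge5r/12$, which excludes every exponent greater than $1/2$ at $0$. □

**Remark 3.1** (1) Requiring continuous monotone or pseudocontractive data to be defined on all of $H$ is a real restriction. By Theorem 3.3, some Lipschitz data fail to extend from every polytope with more than one point in dimension at least two. On balls the requirement costs nothing for bounded continuous data. By Theorem 3.4, requiring global Lipschitz continuity is a restriction even there.

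(2) Theorem 3.1 settles the continuous extension problem for arbitrary sets in arbitrary Hilbert spaces. Formula (3.8) is an existence construction, and we make no claim about the cost of evaluating it.

(3) Theorem 3.2 is proved only for bounded graphs, and we do not characterize the mappings that have a Lipschitz monotone extension. By Example 3.1, boundedness of $F$ cannot be omitted from Theorem 3.3(a) in infinite dimensions.
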